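# Design of Experiment for Discovering Adjacent Bidirected Edges without Do-See Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiment designs for directed mixed graphs (DMGs) recover directed edges and non-adjacent bidirected edges by conditional-independence (CI) tests. They switch to do-see tests when a bidirected edge is parallel to a directed one. We ask which of these adjacent edges CI tests can identify on their own, and how many experiments this takes. For both $d$- and $\sigma$-separation, we characterize when two DMGs have the same CI relations in every experiment. For almost every directed part, do-see tests are unnecessary, and under $d$-separation CI tests then recover even the double-adjacent edges. In the worst case, however, omitting do-see tests has an exponential cost. We construct an acyclic DMG on $n$ variables that CI tests identify uniquely, but only with $2^{\Omega(n)}$ experiments, even when the designer knows the graph and experiment size is unrestricted. With do-see tests, $O(n^2)$ experiments suffice. Deciding whether CI tests identify a given DMG is $\Pi_2^p$-complete.

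## 1. Introduction

A DMG describes a causal system with feedback and latent confounding. Directed edges represent direct causes, and bidirected edges represent hidden common causes. A bidirected edge is *adjacent* if its endpoints are also joined by a directed edge. Such an edge indicates that a direct effect is confounded, so it matters for estimating that effect.

Xu and Zhang (2025) design experiments that recover all directed and non-adjacent bidirected edges from CI tests, and they prove worst-case lower bounds for both tasks. For adjacent edges they use the do-see test of Kocaoglu et al. (2017), which compares distributions across experiments. They do not recover *double-adjacent* edges, whose endpoints form a two-cycle. Because CI tests can fail on adjacent edges, they regard a lower bound for this class as not well defined.

CI tests do not always fail on these edges. For example, in $W\to X\to Y$, an edge between $X$ and $Y$ that is bidirected destroys the independence of $W$ and $Y$ given $X$. This suggests a question that does admit a lower bound: *when CI tests can identify the whole graph, how many experiments do they need?* The other two edge classes need only $O(n^2)$ experiments, since each pair of variables can be examined in isolation. We show that adjacent edges can need exponentially many.

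| Target | Tests | Worst-case number of experiments | Source |
|---|---|---|---|
| Directed and non-adjacent bidirected edges | CI | $\Theta(n^2)$ | Xu and Zhang (2025) |
| All edges except double-adjacent ones | CI and do-see | $O(n^2)$ | Xu and Zhang (2025) |
| Everything CI can reveal, one design for all graphs | CI | $2^n-O(n)$ | Theorem 7 |
| One CI-identifiable graph, design tailored to it | CI | $2^{\Theta(n)}$ | Theorem 12 |

*Table 1: Experiment complexity for $n$ variables. The upper bounds in the last two rows come from performing all $2^n$ experiments.*

Our contributions are the following.

- **Characterization.** We characterize equivalence under all experiments (Theorem 3). Adding a bidirected edge is undetectable exactly when certain pairs of parent sets are nested (Theorem 4).
- **Lower bounds.** Every experiment leaving at least two variables untouched is the only one that distinguishes some pair of DMGs (Theorem 7). A single CI-identifiable DMG can require exponentially many experiments (Theorem 12). Deciding CI-identifiability is $\Pi_2^p$-complete (Theorem 13).
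- **Experiment design.** We determine exactly which pairs CI tests resolve regardless of the other confounders (Theorem 17). One experiment per color of a strong edge coloring resolves all such adjacent pairs.

Section 2 reviews related work, and Section 3 states the problem. Section 4 gives the characterization, Section 5 the lower bounds, and Section 6 the design. Section 7 concludes.

## 2. Related Work

### 2.1 Identification without experimental design

Markov equivalence of maximal ancestral graphs is characterized by Zhao et al. (2005), through minimal collider paths, and by Ali et al. (2009). Zhang (2008) introduces visible edges, for which observational CI relations exclude confounding. The test in Section 6 builds on the simplest case of visibility and on the two-cycle example of Spirtes (1995). Lemma 2 is a form of the known moralization criterion (Lauritzen et al., 1990; Richardson, 2003; Forré and Mooij, 2017), proved here in the form we need.

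### 2.2 Identification with experimental design

Eberhardt (2007) shows that independence tests can leave latent structure undetermined, whatever experiments are performed. Hyttinen et al. (2013) and Forré and Mooij (2018) use constraint solvers to extract the consequences of CI relations from a given set of experiments. Zhou et al. (2025) characterize equivalence of acyclic graphs under hard interventions when comparisons across experiments are also available.

Designs with recovery guarantees are given by Kocaoglu et al. (2017) for confounders, Mokhtarian et al. (2023) for cycles, Mazaheri et al. (2026) for unconfounded acyclic graphs under weakened faithfulness, and Xu and Zhang (2025) for DMGs. The last is the closest work. All of these use polynomially many experiments when experiment size is unrestricted. We know of no earlier superpolynomial lower bound in that setting.

Our construction adapts the two-rail gadget from Bienstock's (1991) hardness proof for induced paths. The final counting step is the standard argument for learning a singleton from membership queries (Angluin, 1988).

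## 3. Preliminaries and Problem Description

### 3.1 Graph Definitions and Separation

A DMG $\mathcal G=(\mathbf V,\mathbf D,\mathbf B)$ has $n$ vertices, directed edges $(X,Y)\in\mathbf D$, bidirected edges $[X,Y]\in\mathbf B$, and no self-loops. The endpoints of a bidirected edge are *siblings*. A pair of vertices is *adjacent* if a directed edge joins it, and *double-adjacent* if both directed edges do. We write $Pa$ for parents, $Anc$ for ancestors (including the vertex itself), and SCC for strongly connected component. The graph $\mathcal G+e$ is $\mathcal G$ with the bidirected edge $e$ added.

We use the separation conventions of Xu and Zhang (2025). Let $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$. A walk between $X$ and $Y$ is *$d$-blocked* by $\mathbf Z$ if one of its interior positions is occupied by

- a collider outside $Anc(\mathbf Z\cup\{X,Y\})$, or
- a vertex of $\mathbf Z$ that is the tail of one of the two walk edges at that position.

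For *$\sigma$-blocking*, the edge in the second condition must also leave the SCC of its tail. For $r\in\{d,\sigma\}$, $X$ and $Y$ are *$r$-separated* by $\mathbf Z$ if every walk between them is $r$-blocked. The set of all $r$-separations is $IM_r(\mathcal G)$. The two notions agree on acyclic graphs, where we omit $r$.

### 3.2 Intervention and Experiment

An experiment on $\mathbf I\subseteq\mathbf V$ assigns independent random values to the variables in $\mathbf I$. Its graph $\mathcal G_{\bar{\mathbf I}}$ is obtained by deleting every edge with an arrowhead in $\mathbf I$. We call $\mathbf S=\mathbf V\setminus\mathbf I$ its *free set*.

We assume that the CI relations in every experiment are exactly $IM_r(\mathcal G_{\bar{\mathbf I}})$, with $r=d$ in *Scenario 1* and $r=\sigma$ in *Scenario 2*. An experiment *distinguishes* two DMGs if they give different sets of CI relations in it.

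### 3.3 Problem Description

For a collection $\mathcal I$ of experiments, let $[\mathcal G]^r_{\mathcal I}$ be the set of DMGs on $\mathbf V$ that no member of $\mathcal I$ distinguishes from $\mathcal G$. Write $[\mathcal G]^r_*$ when $\mathcal I$ consists of all subsets of $\mathbf V$. We call $\mathcal G$ *CI-identifiable* if $[\mathcal G]^r_*=\{\mathcal G\}$.

Our goal is to describe $[\mathcal G]^r_*$ and to determine how large $\mathcal I$ must be for $[\mathcal G]^r_{\mathcal I}=[\mathcal G]^r_*$.

## 4. Equivalence under All Experiments

**Definition 1 (Block, closure, augmented graph).** Let $\mathbf S\subseteq\mathbf V$. An edge of the induced subgraph $\mathcal G[\mathbf S]$ is *internal* if it is bidirected or, when $r=\sigma$, lies within an SCC of $\mathcal G[\mathbf S]$. The *blocks* of $\mathbf S$ are its connected components under internal edges. The *closure* of a set $\mathbf K$ is $\mathbf K^+=\mathbf K\cup Pa_{\mathcal G}(\mathbf K)$. The *augmented graph* $\mathcal A_r(\mathcal G,\mathbf S)$ is the undirected graph on $\mathbf V$ that joins two vertices when they lie in the closure of a common block.

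**Lemma 2.** *Let $\mathbf S=\mathbf V\setminus\mathbf I$ and $\mathbf T=Anc_{\mathcal G_{\bar{\mathbf I}}}(\mathbf Z\cup\{X,Y\})$. Then $\mathbf Z$ $r$-separates $X$ and $Y$ in $\mathcal G_{\bar{\mathbf I}}$ if and only if every path between them in $\mathcal A_r(\mathcal G,\mathbf S\cap\mathbf T)$ meets $\mathbf Z$.*

**Proof.** Every SCC of $\mathcal G_{\bar{\mathbf I}}$ that meets $\mathbf T$ lies in $\mathbf T$. Hence $\mathbf S$ and $\mathbf S\cap\mathbf T$ have the same internal edges inside $\mathbf T$.

Call an interior position of a walk *exposed* if it is the tail of a non-internal walk edge. Every vertex of a walk is an ancestor of a collider or an endpoint. Thus a walk is unblocked exactly when it stays in $\mathbf T$ and has no exposed position in $\mathbf Z$.

Cut an unblocked walk at its exposed positions. The ends of a one-edge piece lie in the closure of one block. In a longer piece, edges between interior positions are internal, and each end edge is internal or directed into the interior. The interior therefore lies in one block of $\mathbf S\cap\mathbf T$, and both ends lie in its closure. The cut points connect $X$ to $Y$ in the augmented graph and avoid $\mathbf Z$.

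Conversely, any two vertices in the closure of a block are joined by a walk in $\mathbf T$ with no exposed position. Concatenate such walks along an augmented path avoiding $\mathbf Z$. Only the junctions can be exposed, so the resulting walk is unblocked. ∎

Lemma 2 has two consequences.

**Theorem 3.** *We have $\mathcal H\in[\mathcal G]^r_*$ if and only if $\mathcal A_r(\mathcal H,\mathbf S)=\mathcal A_r(\mathcal G,\mathbf S)$ for every $\mathbf S$. In that case the two graphs have the same directed edges and the same non-adjacent bidirected edges.*

**Proof.** Take $\mathbf Z=\mathbf V\setminus\{X,Y\}$ in Lemma 2. The experiment with free set $\mathbf S$ then reveals whether $X$ and $Y$ are joined in $\mathcal A_r(\mathcal G,\mathbf S)$. This proves necessity.

The neighbors of $Y$ in $\mathcal A_r(\mathcal G,\{Y\})$ are its parents. Equal augmented graphs therefore imply equal directed edges, and hence equal sets $\mathbf T$. Lemma 2 gives sufficiency. Finally, a non-adjacent pair $X,Y$ is joined in $\mathcal A_r(\mathcal G,\{X,Y\})$ exactly when $[X,Y]\in\mathbf B$. ∎

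Two sets are *nested* if one contains the other.

**Theorem 4.** *Let $e=[X,Y]\notin\mathbf B$. Then $\mathcal G+e\in[\mathcal G]^r_*$ if and only if, for every $\mathbf S\supseteq\{X,Y\}$, the blocks of $X$ and $Y$ in $\mathcal G[\mathbf S]$ have nested closures.*

**Proof.** Adding $e$ affects only free sets containing $X$ and $Y$. There it merges their blocks $\mathbf K$ and $\mathbf K'$. If the closures are nested, the augmented graph does not change.

Otherwise choose $P\in\mathbf K^+\setminus\mathbf K'^+$ and $Q\in\mathbf K'^+\setminus\mathbf K^+$. The free set $\mathbf K\cup\mathbf K'$ has exactly the blocks $\mathbf K$ and $\mathbf K'$ in $\mathcal G$. For $r=\sigma$, this uses that each block is a union of SCCs. For this free set, $P$ and $Q$ are joined in the augmented graph of $\mathcal G+e$ but not in that of $\mathcal G$. ∎

**Example 5 (Neither scenario dominates).** Take $\mathbf B=\varnothing$ and $e=[X,Y]$. In $P\to X\rightleftarrows Y\leftarrow Q$, adding $e$ is detectable in Scenario 1 only. In the graph with edges $P\to W\rightleftarrows X$, $W\to Y$ and $X\to Y$, it is detectable in Scenario 2 only, through the blocks $\{W,X\}$ and $\{Y\}$.

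**Example 6 (Every intervention hides the edge).** Let $n\ge4$. Take the directed path $X_1\to\cdots\to X_{n-1}$, all edges $[X_i,X_{i+2}]$, and $e=[X_1,X_2]$. The blocks of $X_1$ and $X_2$ are initial runs of odd and even indices. A run ending at $X_j$ has closure $\{X_1,\dots,X_j\}$ if $j<n$, and closure $\mathbf V\setminus\{X_{n-1}\}$ if $j=n$. The closures are nested unless $\mathbf S=\mathbf V$. Thus only $\mathbf I=\varnothing$ distinguishes $\mathcal G+e$ from $\mathcal G$.

## 5. Lower Bound of $|\mathcal I|$

All graphs constructed in this section are acyclic, so the results hold in both scenarios.

### 5.1 Lower Bound for a Design Fixed in Advance

**Theorem 7.** *For every $\mathbf I$ with $|\mathbf I|\le n-2$, there are two acyclic DMGs that $\mathbf I$ distinguishes and no other experiment does. Consequently, if $[\mathcal G]^r_{\mathcal I}=[\mathcal G]^r_*$ for all $\mathcal G$, then $|\mathcal I|\ge2^n-n-1$.*

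**Proof.** Choose distinct $s,t\in\mathbf S=\mathbf V\setminus\mathbf I$. Order $\mathbf V\setminus\{s,t\}$, and make each of these vertices a parent of all later ones and of $s$ and $t$. Join every vertex of $\mathbf I$ to $s$ and $t$ by bidirected edges. Add a bidirected path from $s$ to $t$ with vertex set $\mathbf S$, omitting its last edge $e=[v,t]$. Call this graph $\mathcal G$.

Adding $e$ joins $s$ and $t$ in the augmented graph of $\mathbf S$. Hence $\mathbf I$ distinguishes $\mathcal G+e$ from $\mathcal G$.

Suppose adding $e$ changes the augmented graph of some $\mathbf S'$. Then the blocks of $v$ and $t$ have non-nested closures. The second closure contains $\mathbf V\setminus\{s\}$, and $s$ has no children, so $s$ lies in the block of $v$. Since $s$ and $t$ are in different blocks, $\mathbf S'$ avoids $\mathbf I$. Since $s$ is connected to $v$, it contains the whole path. Thus $\mathbf S'=\mathbf S$.

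By Lemma 2, a distinguishing experiment with free set $\mathbf S''$ has $\mathbf S''\cap\mathbf T=\mathbf S$ for some ancestor set $\mathbf T$. This set contains the free vertices $s,t$ and their parents. So $\mathbf T=\mathbf V$ and $\mathbf S''=\mathbf S$. ∎

### 5.2 Lower Bound for a Single Identifiable Graph

Theorem 7 uses different graphs for different experiments, and they need not be CI-identifiable. We now construct one identifiable graph with exponentially many rivals, no two of which are excluded by the same experiment.

Let $1\le k\le\ell$. Let $\varphi(b,z)$ be a CNF formula in variables $b=(b_1,\dots,b_k)$ and $z=(z_{k+1},\dots,z_\ell)$. We build a DMG $\mathcal G_b$ for each $b\in\{0,1\}^k$. Its bidirected edges form a *chamber*, which stores $b$, and a *lock*, which restricts how the chamber can be examined. Its directed edges make each experiment reveal only one bit about $b$.

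**The chamber.** The *core* consists of the vertices $x_i^0,x_i^1$ for $i\le\ell$ and the *ports* $p_1,\dots,p_{\ell+1},q_1,\dots,q_k$. The chamber also contains two vertices $\alpha,\beta$, four *hubs* $h_1,\dots,h_4$, and a *connector* $\langle v,c\rangle$ for every core vertex $v$ and $c\in\{1,2,3,4\}$. Its edges are:

- $p_i\leftrightarrow x_i^{b_i}\leftrightarrow x_i^{1-b_i}\leftrightarrow q_i$ for $i\le k$;
- $p_i\leftrightarrow x_i^a$ for $k<i\le\ell$ and $a\in\{0,1\}$;
- $x_i^a\leftrightarrow p_{i+1}$ for $i\le\ell$ and $a\in\{0,1\}$;
- $h_c\leftrightarrow\langle v,c\rangle\leftrightarrow v$ for every connector;
- edges from $\alpha$ to $p_1,h_1,h_2$, and from $\beta$ to $p_{\ell+1},h_3,h_4$.

Only the *switch pairs* $\{p_i,x_i^a\}$ and $\{q_i,x_i^a\}$, for $i\le k$, depend on $b$.

For all $i\le k$, $a$ and $c$, declare the following sets *forbidden*:

- (F1) $\{q_i,p_{i+1}\}$;
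- (F2) $\{p_i,\langle x_i^a,c\rangle\}$ and $\{q_i,\langle x_i^a,c\rangle\}$;
- (F3) $\{h_c,p_i,p_{i+1}\}$;
- (F4) $\{p_i,p_{i+1},x_i^0,x_i^1\}$.

Each clause of $\varphi$ gives one more forbidden set:

- (F5) $\{p_1,p_2\}\cup\{x_j^a:\text{setting variable }j\text{ to }a\text{ falsifies a literal of the clause}\}$.

List the forbidden sets as $\mathbf F_1,\dots,\mathbf F_m$. Each contains a port, and those not of type (F2) contain two. None contains $\alpha$ or $\beta$.

**The lock.** Add vertices $s,t,u_0,w_0$, and for $1\le j\le m$ add the layers
$$\mathbf U_j=\{u_{j,f}:f\in\mathbf F_j\},\qquad \mathbf W_j=\{w_{j,f}:f\in\mathbf F_j\}.$$
Put $\mathbf U_0=\{u_0\}$, $\mathbf W_0=\{w_0\}$, $\mathbf U_{m+1}=\{\alpha\}$ and $\mathbf W_{m+1}=\{\beta\}$. The *lock edges* are:

- $[s,u_0]$ and $[t,w_0]$;
- all bidirected edges between $\mathbf U_j$ and $\mathbf U_{j+1}$, and between $\mathbf W_j$ and $\mathbf W_{j+1}$, for $0\le j\le m$;
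- the *rungs* $[u_{j,f},w_{j,f'}]$ for $f\ne f'$;
- the *guards* $[f,u_{j,f}]$ and $[f,w_{j,f}]$.

**The directed edges.** Call the vertices $x_i^a$ with $i\le k$ *high*, and order them arbitrarily. Let $\mathbf L$ be the set of all other vertices except $s,t$, and call these *low*. Make every low vertex a parent of every high vertex, and every high vertex a parent of all later high vertices. Finally, set
$$Pa(s)=\mathbf V\setminus\{s,t,u_0\},\qquad Pa(t)=\mathbf V\setminus\{s,t,w_0\}.$$
The resulting edge set $\mathbf D$ is acyclic and independent of $b$. Its non-adjacent pairs are the pairs of low vertices, $\{s,u_0\}$, $\{t,w_0\}$ and $\{s,t\}$.

For the rest of this section, paths and connectivity refer to bidirected edges. For a DMG $\mathcal H$ on $\mathbf V$, let $\gamma_{\mathcal H}(\mathbf S)=1$ if $s$ and $t$ belong to $\mathbf S$ and are connected within it, and let $\gamma_{\mathcal H}(\mathbf S)=0$ otherwise. Write $\gamma_b$ for $\gamma_{\mathcal G_b}$.

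**Lemma 8.** *If $\mathcal H\in[\mathcal G_b]^r_*$, then $\gamma_{\mathcal H}=\gamma_b$. The experiment with free set $\mathbf S$ distinguishes $\mathcal G_b$ from $\mathcal G_{b'}$ if and only if $\gamma_b(\mathbf S)\ne\gamma_{b'}(\mathbf S)$.*

**Proof.** Under $\mathbf D$, the vertices $s$ and $t$ have no children. They are therefore joined in an augmented graph exactly when they share a block. By Theorem 3 and its proof, this gives the first claim and the "if" direction.

For the converse, we show that no other edge of $\mathcal A(\mathcal G_b,\mathbf S)$ depends on $b$, for any $\mathbf S$. If $s\notin\mathbf S$, then $s$ is isolated. If $s\in\mathbf S$, then $s$ is joined to all its parents. It is joined to $u_0$ exactly when $u_0\in\mathbf S$, because $u_0$ is its only sibling. The same reasoning applies to $t$.

Now consider edges within $\mathbf V\setminus\{s,t\}$. All are present if $\mathbf S$ contains $\{s,u_0\}$ or $\{t,w_0\}$. Otherwise $s$ and $t$, when free, are singleton blocks with fixed closures. If $\mathbf S$ has no high vertex, its blocks do not depend on $b$. If $x$ is its last high vertex, the block of $x$ has closure equal to $\mathbf L$ together with the high vertices up to $x$. This contains the closure of every block other than $\{s\}$ and $\{t\}$.

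By Lemma 2, a distinguishing experiment thus has $\gamma_b(\mathbf S\cap\mathbf T)\ne\gamma_{b'}(\mathbf S\cap\mathbf T)$ for some ancestor set $\mathbf T$. Then $s,t\in\mathbf S\cap\mathbf T$. Every other vertex is a parent of $s$ or $t$, so $\mathbf T=\mathbf V$. ∎

Call a set $\mathbf C$ of chamber vertices *admissible* if it contains $\alpha$ and $\beta$ and includes no forbidden set. A *key* for $\mathbf C$ is a choice $\kappa=(f_1,\dots,f_m)$ with $f_j\in\mathbf F_j\setminus\mathbf C$. Define
$$\mathbf S(\mathbf C,\kappa)=\mathbf C\cup\{s,t,u_0,w_0\}\cup\{u_{j,f_j},w_{j,f_j}:1\le j\le m\}.$$
The bidirected edges of $\mathcal G_b$ within this set are a path from $s$ to $\alpha$, a path from $t$ to $\beta$, and the chamber edges within $\mathbf C$.

**Lemma 9.** *If $\gamma_b(\mathbf S)=1$ and the lock edges within $\mathbf S$ do not connect $s$ to $t$, then $\mathbf S=\mathbf S(\mathbf C,\kappa)$ for some admissible $\mathbf C$ and key $\kappa$.*

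**Proof.** Clearly $s,t,u_0,w_0\in\mathbf S$. Let $1\le j\le m+1$. Suppose that for every $1\le i<j$, the set $\mathbf S$ meets $\mathbf U_i\cup\mathbf W_i$ in exactly one pair $u_{i,f_i},w_{i,f_i}$, with $f_i\notin\mathbf S$.

The path $s,u_0,u_{1,f_1},\dots$ through layer $j-1$ has no further siblings in $\mathbf S$ except in $\mathbf U_j$. Hence $\mathbf S$ meets $\mathbf U_j$, and likewise $\mathbf W_j$. For $j=m+1$, this gives $\alpha,\beta\in\mathbf S$.

For $j\le m$, lock edges connect all of $\mathbf S\cap\mathbf U_j$ to $s$ and all of $\mathbf S\cap\mathbf W_j$ to $t$. So no rung of layer $j$ lies within $\mathbf S$. Both intersections are therefore singletons with the same index $f_j$. The guards then force $f_j\notin\mathbf S$, completing the induction. ∎

The next lemma says that a distinguishing experiment must guess all $k$ bits at once.

**Lemma 10.** *If $\gamma_b(\mathbf S)=1$ and $\gamma_{b'}(\mathbf S)=0$, then $\varphi(b,\cdot)$ is satisfiable and*
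$$\mathbf S\cap\{x_i^0,x_i^1\}=\{x_i^{b_i}\}\quad\text{for every }i\le k.\tag{1}$$
*Conversely, if $\varphi(b,\cdot)$ is satisfiable, some $\mathbf S$ has $\gamma_b(\mathbf S)=1$ and $\gamma_{b'}(\mathbf S)=0$ for all $b'\ne b$.*

**Proof.** The lock edges are common to both graphs, so Lemma 9 gives $\mathbf S=\mathbf S(\mathbf C,\kappa)$. The vertices $\alpha$ and $\beta$ are connected within $\mathbf C$ in $\mathcal G_b$ but not in $\mathcal G_{b'}$. Let $\mathcal P$ be a simple path between them within $\mathbf C$ in $\mathcal G_b$.

Suppose $\mathcal P$ contains a hub. Consider an edge of $\mathcal P$ on a switch pair, joining $o\in\{p_i,q_i\}$ to $x_i^a$. By (F2), $\mathbf C$ contains no connector of $x_i^0$ or $x_i^1$. By (F1) or (F3), it does not contain $p_{i+1}$. So $\mathcal P$ continues from $x_i^a$ to $x_i^{1-a}$, and then to the other vertex of $\{p_i,q_i\}$. These four vertices are also connected in $\mathcal G_{b'}$. All other edges of $\mathcal P$ belong to both graphs. Thus $\alpha$ and $\beta$ are connected within $\mathbf C$ in $\mathcal G_{b'}$, a contradiction.

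Hence $\mathcal P$ contains no hub. It then contains no connector, and so no $q_i$, since each would be a dead end. It must pass through every $p_i$, through $x_i^{b_i}$ for $i\le k$, and through some $x_i^{z_i}$ for each $i>k$. Now (F4) gives (1), and (F5) shows that $\varphi(b,z)$ holds.

Conversely, suppose $\varphi(b,z)$ holds. Let $\mathbf C$ consist of $\alpha$, $\beta$, all $p_i$, and the vertices $x_i^{b_i}$ for $i\le k$ and $x_i^{z_i}$ for $i>k$. This set is admissible and induces a path from $\alpha$ to $\beta$ in $\mathcal G_b$. Changing any bit of $b$ deletes an edge of that path and adds none within $\mathbf C$. Take $\mathbf S=\mathbf S(\mathbf C,\kappa)$ for any key $\kappa$. ∎

It remains to exclude rivals outside the family.

**Lemma 11.** *Every $\mathcal H\in[\mathcal G_b]^r_*$ equals $\mathcal G_{b'}$ for some $b'$.*

**Proof.** Call a pair *settled* once we know that it is a bidirected edge in both of $\mathcal H,\mathcal G_b$ or in neither. By Theorem 3, $\mathcal H$ has directed edges $\mathbf D$ and all non-adjacent pairs are settled. By Lemma 8, $\gamma_{\mathcal H}=\gamma_b$, which we abbreviate to $\gamma$.

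*Step 1: $s$ or $t$ with a low vertex.* The set $\mathbf L\setminus\{u_0\}$ is connected by settled edges and contains $w_0$. Since $\gamma((\mathbf L\setminus\{u_0\})\cup\{s,t\})=0$, the vertex $s$ has no sibling in this set in $\mathcal H$. The argument for $t$ is symmetric.

*Step 2: paths with one high vertex.* Let $\mathbf P$ induce a path from $s$ to $t$ in $\mathcal G_b$ whose only high vertex is $x$. We claim that all pairs in $\mathbf P$ are settled. Those not involving $x$ already are, so $\mathbf P\setminus\{x\}$ induces two paths in $\mathcal H$. Since $\gamma(\mathbf P)=1$, $x$ has a sibling on each. Deleting either of its two path neighbors in $\mathcal G_b$ makes $\gamma$ zero. These two vertices are therefore its only siblings in $\mathbf P$ in $\mathcal H$, which proves the claim.

Apply the claim to $\mathbf S(\mathbf C,\kappa)$, where
$$\mathbf C=\{\alpha,h_c,\langle x,c\rangle,x,\langle x,c'\rangle,h_{c'},\beta\},\qquad c\in\{1,2\},\quad c'\in\{3,4\}.$$
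This set is admissible because it has no port. We settle the pairs of $x$ with $s$, $t$ and its own connectors.

If $x\in\mathbf F_j$, also apply the claim to the path
$$s,u_0,u_{1,f_1},\dots,u_{j,x},x,w_{j,x},\dots,w_{1,f_1},w_0,t,$$
where $f_i\in\mathbf F_i$ is a port for each $i<j$. This settles the guards at $x$.

*Step 3: a high vertex $x$ with a low vertex $y$ outside the core.* By Step 2, we may assume $[x,y]$ is not an edge of $\mathcal G_b$. By symmetry between the two sides, it suffices to treat two cases.

- If $y$ is $\alpha$, $h_c$ or $\langle v,c\rangle$ with $c\in\{1,2\}$, let $\mathbf C=\{\alpha,h_c,y,x,\langle x,3\rangle,h_3,\beta\}$, taking $c=1$ when $y=\alpha$. Use any key.
- If $y$ is $u_0$ or $u_{j,f}$ with $f\ne x$, let $\mathbf C=\{\alpha,x,\langle x,c\rangle,h_c,\beta\}$ with $c\in\{3,4\}$. When $y=u_{j,f}$, choose $c$ so that $f\notin\mathbf C$, and use a key with $f_j=f$.

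In both cases $\mathbf C$ has no port, and $\gamma(\mathbf S(\mathbf C,\kappa))=0$. Within $\mathbf S(\mathbf C,\kappa)$, settled edges connect $y$ to $s$ and $x$ to $t$. So $[x,y]$ is not an edge of $\mathcal H$.

*Step 4: a high vertex $x$ with a core vertex $v$, not forming a switch pair.* Let
$$\mathbf C=\{\alpha,h_1,\langle v,1\rangle,v,x,\langle x,3\rangle,h_3,\beta\},$$
exchanging the roles of $v$ and $x$ if $v=p_{\ell+1}$. This set has at most one port and includes no set of type (F2), so it is admissible. Every pair in $\mathbf S(\mathbf C,\kappa)$ except $\{v,x\}$ is settled. The edges on those pairs form two components, which separate $s$ from $t$ and $v$ from $x$. In either graph, $[v,x]$ is thus present exactly when $\gamma(\mathbf S(\mathbf C,\kappa))=1$.

*Step 5: switch pairs.* For $i\le k$, take the admissible set
$$\mathbf C=\{\alpha,h_1,\langle p_i,1\rangle,p_i,x_i^0,x_i^1,q_i,\langle q_i,3\rangle,h_3,\beta\}.$$
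Only its four switch pairs remain unsettled. The function $\gamma$ equals one on $\mathbf S(\mathbf C,\kappa)$ and zero after deleting either $x_i^0$ or $x_i^1$. In $\mathcal H$, each of $p_i,q_i$ therefore has a sibling in $\{x_i^0,x_i^1\}$, and they have no common sibling there. The edges on these pairs are exactly $[p_i,x_i^{b_i'}]$ and $[q_i,x_i^{1-b_i'}]$ for some bit $b_i'$. Hence $\mathcal H=\mathcal G_{b'}$. ∎

Lemmas 8, 10 and 11 determine the equivalence class completely:
$$[\mathcal G_b]^r_*=\begin{cases}\{\mathcal G_b\}&\text{if }\varphi(b,\cdot)\text{ is satisfiable},\\ \{\mathcal G_{b'}:\varphi(b',\cdot)\text{ is unsatisfiable}\}&\text{otherwise}.\end{cases}\tag{2}$$

**Theorem 12.** *For every $k\ge1$, there is a CI-identifiable acyclic DMG $\mathcal G$ on $n=122k+19$ vertices such that*
$$|\mathcal I|<2^k-1\quad\Longrightarrow\quad |[\mathcal G]^r_{\mathcal I}|>1.$$
*Moreover, there are $2^k-1$ CI-identifiable acyclic DMGs on these vertices, differing only in adjacent bidirected edges, with the following property. An adaptive randomized procedure that sees the CI relations of $N$ experiments identifies a uniformly chosen one with probability at most $(N+1)/(2^k-1)$.*

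**Proof.** Take $\ell=k$ and $\varphi=b_1\vee\cdots\vee b_k$. The chamber has $20k+11$ vertices, and the forbidden sets have total size $51k+2$. Thus $n=(20k+11)+4+2(51k+2)=122k+19$.

Only $b=0$ falsifies $\varphi$. By (2), every $\mathcal G_b$ is CI-identifiable, including $\mathcal G=\mathcal G_0$.

Suppose an experiment with free set $\mathbf S$ distinguishes $\mathcal G_b$ from $\mathcal G_0$. Since $\varphi(0)$ is false, Lemmas 8 and 10 force $\gamma_b(\mathbf S)=1$ and $\gamma_0(\mathbf S)=0$. By (1), $\mathbf S$ determines $b$. Each experiment therefore excludes at most one of the $2^k-1$ graphs $\mathcal G_b$ with $b\ne0$.

For the second statement, use these $2^k-1$ graphs. Fix the procedure's random choices and run it on the answers of $\mathcal G_0$. All but at most $N$ values of $b$ produce the same answers, and its output is correct for at most one of those values. Averaging over the random choices gives the bound. ∎

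**Theorem 13.** *In either scenario, deciding whether a given DMG is CI-identifiable is $\Pi_2^p$-complete, even for acyclic inputs.*

**Proof.** By Theorem 3, identifiability says that for every $\mathcal H\ne\mathcal G$ there is an $\mathbf S$ on which the augmented graphs differ. Augmented graphs are computable in polynomial time, so the problem lies in $\Pi_2^p$.

Deciding $\forall y\,\exists z\,\psi(y,z)$ for a CNF formula $\psi$ is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Write $y=(b_2,\dots,b_k)$, introduce a new variable $b_1$, and put
$$\varphi=(b_1\vee\cdots\vee b_k)\wedge\bigwedge_{C\text{ a clause of }\psi}(\neg b_1\vee C).$$
This formula is false when $b=0$, true when $b_1=0$ and $y\ne0$, and equal to $\psi(y,z)$ when $b_1=1$. By (2), $\mathcal G_0$ is CI-identifiable exactly when $\forall y\,\exists z\,\psi(y,z)$ holds. The construction takes polynomial time. ∎

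**Remark 14.** The graphs in Theorem 12 have no double-adjacent pairs. Under its do-see assumptions, the algorithm of Xu and Zhang (2025) recovers them completely with $O(n^2)$ experiments. Do-see tests can thus save exponentially many experiments even when they are not needed for identifiability.

## 6. Experiment Design without Do-See Tests

We now determine when the directed part alone guarantees that CI tests suffice. Write $X^+=\{X\}\cup Pa(X)$.

**Definition 15 (Testable pair).** A pair $\{X,Y\}$ is *$d$-testable* if $X^+$ and $Y^+$ are not nested. It is *$\sigma$-testable* if, in addition, it is not double-adjacent.

Every non-adjacent pair is testable. A pair joined only by $X\to Y$ is testable exactly when $X$ has a parent that is not a parent of $Y$.

**Lemma 16.** *Let $\{X,Y\}$ be $r$-testable. Choose $P\in X^+\setminus Y^+$ and $Q\in Y^+\setminus X^+$, and put $\mathbf Z=(X^+\cup Y^+)\setminus\{P,Q\}$. Suppose $X,Y\notin\mathbf I$ and $Pa(\{X,Y\})\setminus\{X,Y\}\subseteq\mathbf I$. Then $[X,Y]\in\mathbf B$ if and only if $P$ and $Q$ are dependent given $\mathbf Z$ in the experiment on $\mathbf I$.*

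**Proof.** Apply Lemma 2 to $P,Q,\mathbf Z$. Here $\mathbf T=X^+\cup Y^+$ and $\mathbf S\cap\mathbf T=\{X,Y\}$. Since $\mathbf Z$ contains every other vertex of $\mathbf T$, dependence means that $P$ and $Q$ are joined in $\mathcal A_r(\mathcal G,\{X,Y\})$. This happens exactly when $X$ and $Y$ form one block. For a testable pair, that is equivalent to $[X,Y]\in\mathbf B$. ∎

**Theorem 17.** *Fix $\mathbf D$ and a pair $\{X,Y\}$. The pair is $r$-testable if and only if, for every $\mathbf B$, all members of $[(\mathbf V,\mathbf D,\mathbf B)]^r_*$ agree on whether $[X,Y]$ is present.*

**Proof.** For a testable pair, apply Lemma 16 with $\mathbf I=\mathbf V\setminus\{X,Y\}$.

For any other pair, let $\mathbf B$ contain all bidirected edges except $[X,Y]$. In a free set containing $X$, $Y$ and a third vertex, $X$ and $Y$ share a block. In the free set $\{X,Y\}$, they share a block or have nested closures. By Theorem 4, no experiment detects the addition of $[X,Y]$. ∎

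Let $\mathcal G^u$ be the undirected graph of adjacent pairs. A *strong edge coloring* partitions its edges into induced matchings, and $\chi_s(\mathcal G^u)$ is the least possible number of colors. Algorithm 1 keeps one of the two experiments that Xu and Zhang (2025) perform for each color.

**Algorithm 1: Learning bidirected edges on testable adjacent pairs**

1. Given $\mathbf D$, choose a strong edge coloring of $\mathcal G^u$.
2. For each color, let $\mathbf N$ be the set of endpoints of its edges, and perform the experiment on $Pa(\mathbf N)\setminus\mathbf N$.
3. In that experiment, apply the test of Lemma 16 to each testable pair of that color.

Each color class is an induced matching, so the conditions of Lemma 16 hold. With an optimal coloring, the algorithm uses at most $\chi_s(\mathcal G^u)$ experiments.

**Corollary 18.** *Suppose the sets $X^+$, for $X\in\mathbf V$, are pairwise non-nested. Then, for every $\mathbf B$, CI tests identify all of $\mathcal G$ in Scenario 1. In Scenario 2 they identify everything except the double-adjacent edges, about which they reveal nothing. Once the directed and non-adjacent edges are known, $\chi_s(\mathcal G^u)$ further experiments suffice. A uniformly random directed part satisfies the hypothesis with probability at least $1-n^2(3/4)^{n-2}$.*

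**Proof.** The recovery claims follow from Theorem 3 and Algorithm 1. In Scenario 2, a double-adjacent pair shares a block whenever both vertices are free. A bidirected edge on it therefore changes no augmented graph.

Finally, $X^+\subseteq Y^+$ requires that none of the other $n-2$ vertices be a parent of $X$ but not of $Y$. This has probability $(3/4)^{n-2}$, and a union bound finishes the proof. ∎

**Remark 19.** No acyclic directed part with at least one edge satisfies the hypothesis of Corollary 18. It has a parentless vertex $X$ with a child $Y$, so $X^+\subseteq Y^+$. By Theorem 17, a nonempty directed part can guarantee CI-identifiability for every pattern of confounding only if it contains a cycle.

## 7. Conclusion

We characterized what CI tests reveal about a DMG when every experiment is available. For almost every directed part, they recover everything that the do-see design of Xu and Zhang (2025) recovers, and more in Scenario 1. In the worst case, an identifiable graph needs $2^{\Theta(n)}$ experiments, and recognizing identifiable graphs is $\Pi_2^p$-complete.

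Three questions remain open.

- **Bounded degree.** The directed part in Theorem 12 is dense. Do polynomially many experiments suffice when $\mathcal G^u$ has bounded degree? Example 6 shows that large free sets can still be necessary.
- **The base of the exponential.** For a single identifiable graph, our bounds place it between $2^{1/122}$ and $2$.
- **Finite samples.** The test in Lemma 16 relies on the effects of third variables. Its sample cost relative to a do-see test is unknown.

## References

- R. A. Ali, T. S. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 2009.
- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- D. Bienstock. On the complexity of testing for odd holes and induced odd paths. *Discrete Mathematics*, 1991.
- F. Eberhardt. *Causation and Intervention*. PhD thesis, Carnegie Mellon University, 2007.
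- P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.
- P. Forré and J. M. Mooij. Constraint-based causal discovery for non-linear structural causal models with cycles and latent confounders. *UAI*, 2018.
- A. Hyttinen, P. O. Hoyer, F. Eberhardt, and M. Järvisalo. Discovering cyclic causal models with latent variables: A general SAT-based procedure. *UAI*, 2013.
- M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.
- B. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.
- E. Mokhtarian, S. Salehkaleybar, A. Ghassami, and N. Kiyavash. A unified experiment design approach for cyclic and acyclic causal models. *JMLR*, 2023.
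- T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 2003.
- P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.
- L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 1976.
- C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 1976.
- H. Xu and C. Zhang. Design of experiment for discovering directed mixed graph. arXiv:2509.01887, 2025.
- J. Zhang. Causal reasoning with ancestral graphs. *JMLR*, 2008.
- H. Zhao, Z. Zheng, and B. Liu. On the Markov equivalence of maximal ancestral graphs. *Science in China Series A*, 2005.
- Z. Zhou, M. Q. Elahi, and M. Kocaoglu. Characterization and learning of causal graphs from hard interventions. arXiv:2505.01037, 2025.
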